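\documentclass[reprint,amsmath,amssymb,pra,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\op}[2]{\lvert#1\rangle\!\langle#2\rvert}
\newcommand{\HA}{\mathcal{H}_A}
\newcommand{\HB}{\mathcal{H}_B}

\begin{document}

\title{Limits of Perturbation Theory for Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grace and Guha derived Taylor-like expansions for distances between perturbed quantum states and suggested extending them to channels, in particular to the diamond norm. We determine how far this extension can go for the diamond distance and the fidelity of finite-dimensional channels with input dimension $d\geq2$. Under a perturbation of size $\epsilon$, the diamond distance has a first-order expansion with remainder $O(\epsilon^{1+1/(q-1)})$, where $q=2^d$. The same holds for the fidelity under support-preserving perturbations, with $q=2^{d^2-1}$ in general and $q=2d$ when both Choi operators have full rank. The fidelity between two support-preserving perturbations of a single channel has a third-order expansion with remainder $O(\epsilon^{3+1/(q-1)})$, with $q=2^d$ in general and $q=2d$ at full rank. These exponents are valid for all output dimensions, and for every $d\geq2$ we construct channels that attain each of them. One of the constructions also shows that the single-use relative entropy and Chernoff exponent between two support-preserving perturbations of a channel need not have a fourth-order Taylor expansion.
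\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}

A quantum device is often modeled as a known channel plus a small correction. For example, if a noisy gate $\mathcal{N}$ drifts to $\mathcal{N}+\epsilon\mathcal{V}$, one would like to update its worst-case error with a formula such as
\begin{equation}
\norm{\mathcal{N}+\epsilon\mathcal{V}-\mathrm{id}}_\diamond\overset{?}{=}\norm{\mathcal{N}-\mathrm{id}}_\diamond+c\,\epsilon+O(\epsilon^2),
\label{eq:hope}
\end{equation}
where $c$ is computed from the solution of the unperturbed problem. Similarly, in channel estimation one expands the fidelity between two neighboring channels, and the leading coefficient gives the channel Fisher information \cite{Fujiwara2008,Yuan2017}.

For states, Grace and Guha \cite{Grace2021} developed such expansions for the entropy, relative entropy, Chernoff bound and fidelity. When the perturbation preserves the support, their formulas are the leading terms of ordinary Taylor series. Fractional powers enter only when the support is extended, through the roots of singular matrices \cite{Carlsson2018}. In their closing discussion they propose carrying the theory over to channels by the Choi--Jamio{\l}kowski isomorphism, and they name the diamond norm as a target.

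The difficulty is that a distance between channels is optimized over a probe state, and the optimal probe can move much farther than the channels do. We find exactly how much this can cost for the diamond distance and the fidelity. In particular, Eq.~\eqref{eq:hope} is false. The best remainder exponent that is valid for all two-qubit gates is $16/15$, and for three-qubit gates it is $256/255$.

\subsection{Measures of quantum channels}

All spaces are finite dimensional. We identify a channel $\mathcal{N}$ from $\HA=\mathbb{C}^d$ to $\HB$ with its Choi operator $J=\sum_{j,k}\op{j}{k}\otimes\mathcal{N}(\op{j}{k})$, which satisfies $J\geq0$ and $\Tr_BJ=1$. Throughout, scalars stand for multiples of the identity. A \emph{probe} is a density operator $\rho$ on $\HA$, and we write
\begin{equation}
\hat\rho=\rho\otimes1_B,\qquad R=\sqrt{\rho}\otimes1_B .
\end{equation}
Sending the second half of $\sum_j\sqrt{\rho}\ket{j}\otimes\ket{j}$ through the channel produces the state $RJR$.

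The diamond distance is \cite{Watrous2009,Jencova2016}
\begin{equation}
\norm{J_1-J_2}_\diamond=\max_\rho\norm{R(J_1-J_2)R}_1=\max_{M}\Tr\big[(J_1-J_2)(M_+-M_-)\big].
\label{eq:diamond}
\end{equation}
The last maximum runs over \emph{testers}, which are pairs $M_\pm\geq0$ with $M_++M_-=\hat\rho$ for some probe $\rho$. The root fidelity \cite{Belavkin2005,Gilchrist2005} is $f(J_1,J_2)=\min_\rho f(J_1,J_2;\rho)$, where
\begin{equation}
f(J_1,J_2;\rho)=\big\lVert\sqrt{RJ_1R}\sqrt{RJ_2R}\big\rVert_1=\norm{A_1^\dagger\hat\rho A_2}_1
\label{eq:fidelity}
\end{equation}
for any factorizations $J_i=A_iA_i^\dagger$. We work with $f$, and squaring gives the corresponding results for $F=f^2$. Finally, the relative entropy $D(\sigma_1\Vert\sigma_2)=\Tr[\sigma_1(\log\sigma_1-\log\sigma_2)]$ and the Chernoff exponent $\xi(\sigma_1,\sigma_2)=-\log\inf_{0<s<1}\Tr[\sigma_1^s\sigma_2^{1-s}]$, with natural logarithms, have the single-use channel versions \cite{Leditzky2018}
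\begin{equation}
D(J_1\Vert J_2)=\sup_\rho D(RJ_1R\Vert RJ_2R),\qquad \xi(J_1,J_2)=\sup_\rho\xi(RJ_1R,RJ_2R).
\end{equation}
States are the case $d=1$. We assume $d\geq2$.

\subsection{Summary of main results}

\begin{table}[tbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Order & Full-Rank Choi Operators & Arbitrary Rank & Theorems\\
\hline\hline
Diamond distance, about two channels & 1 & $\epsilon^{1+1/(2^d-1)}$ & $\epsilon^{1+1/(2^d-1)}$ & \ref{thm:diamond}, \ref{thm:diamondsharp}\\
\hline
Fidelity, about two channels & 1 & $\epsilon^{1+1/(2d-1)}$ & $\epsilon^{1+1/(2^{d^2-1}-1)}$ & \ref{thm:fid}, \ref{thm:fidsharp}\\
\hline
Fidelity, about one channel & 3 & $\epsilon^{3+1/(2d-1)}$ & $\epsilon^{3+1/(2^d-1)}$ & \ref{thm:one}--\ref{thm:three}\\
\hline
\end{tabular}
\caption{Worst-case remainder after an expansion of the stated order, for input dimension $d\geq2$. Each entry is an upper bound for every output dimension, with a constant that depends on the channels and the perturbation. Each is attained up to a constant by channels that are affine in $\epsilon$. The fidelity rows assume support-preserving perturbations.}
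\label{tab:main}
\end{table}

We consider two regimes. In the first, two fixed channels are each perturbed, as in Eq.~\eqref{eq:hope}. In the second, both channels are perturbations of the same channel, which is the regime treated for states in Ref.~\cite{Grace2021}. The diamond distance is exactly linear in $\epsilon$ in the second regime. Table~\ref{tab:main} lists the optimal remainders, and we note the following features.
\begin{itemize}
\item Preserving the support does not guarantee a Taylor series for channels, even when all Choi operators have full rank. In general the series stops at first order in the first regime, and the fidelity series stops at third order in the second.
\item The exponents depend only on the input dimension. Enlarging the output or the Kraus rank cannot make them worse.
\item For the fidelity, full rank changes the dependence on $d$ from exponential to linear. It brings no improvement for the diamond distance.
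\item Each exponent comes from a sharp stability estimate. With $q$ as in the abstract, a tester or probe whose value is within $\delta$ of optimal lies within $O(\delta^{1/q})$ of an optimal one. In the second regime the value in question is the Fisher information.
\item The relative entropy and the Chernoff exponent can also contain a term of order $\epsilon^{3+1/(2^d-1)}$ in the second regime (Theorem~\ref{thm:three}). For these two measures we give the example only, and no general upper bound.
\end{itemize}

The closest earlier result is Sturm's error bound for semidefinite systems \cite{Sturm2000}; see also Refs.~\cite{Drusvyatskiy2017,Pataki2026}. The diamond distance and the fidelity are semidefinite programs \cite{Watrous2009,Yuan2017}, so Sturm's bound and standard sensitivity analysis \cite{Bonnans2000} give first-order expansions. The general bound in terms of matrix size, however, gives a $q$ that is exponential in $d\cdot\dim\HB$, and it does not say which exponents channels can attain. We use Sturm's argument (Lemma~\ref{lem:sturm}), and our exponential examples adapt his chain of repeated squarings. We also use known optimality conditions for testers \cite{Jencova2016} and known minimax formulas for the fidelity and the Fisher information \cite{Yuan2017,Fujiwara2008}. Our contributions are the reductions to the input space, an algebraic error bound with exponent $1/d$ (Lemma~\ref{lem:algebra}) that governs the fidelity at full rank, and the matching channels.

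Section~\ref{sec:model} sets up the model, the error bounds, and the ingredients of the examples. Sections~\ref{sec:two} and \ref{sec:one} treat the two regimes, and Section~\ref{sec:discussion} describes what remains open.

\section{Model for Quantum Channel Perturbations}
\label{sec:model}

A perturbed channel is $J+\epsilon\nu$, where $\nu$ is Hermitian, $\Tr_B\nu=0$, and $J+\epsilon\nu\geq0$ for small $\epsilon>0$. Following Ref.~\cite{Grace2021}, we call $\nu$ \emph{support-preserving} if $\supp\nu\subseteq\supp J$. In that case
\begin{equation}
J+\epsilon\nu=\sqrt{J}(1+\epsilon x)\sqrt{J},\qquad x=J^{-1/2}\nu J^{-1/2},
\label{eq:relative}
\end{equation}
with inverses taken on the support.

An unmarked norm or distance is the Hilbert--Schmidt one, and $\re X=(X+X^\dagger)/2$. All expansions are for $\epsilon\to0^+$. Implied constants may depend on the unperturbed channels and on the operators $\nu$, but never on $\epsilon$, the probe or the tester. The symbol $\Theta(\epsilon^p)$ denotes a quantity that lies between two positive multiples of $\epsilon^p$. A direct sum of Choi operators refers to a splitting of $\HB$, so a $d\times d$ summand is a classical outcome.

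\subsection{Error bounds and small-perturbation expansions}

The first lemma is the standard link between the flatness of an optimum and the size of a remainder \cite{Bonnans2000}.

\begin{lemma}
Let $g$ be continuous and $h$ be Lipschitz on a compact subset of a Euclidean space. Let $\Omega$ be the set of maximizers of $g$, let $\delta(z)=\max g-g(z)$, let $q>1$, and put
\[
E(\epsilon)=\max(g+\epsilon h)-\max g-\epsilon\max_\Omega h\geq0.
\]
(a) If $\dist(z,\Omega)=O(\delta(z)^{1/q})$, then $E(\epsilon)=O(\epsilon^{1+1/(q-1)})$.

\noindent(b) If in addition there are points $z_t$ with $\delta(z_t)=O(t^q)$ and $h(z_t)-\max_\Omega h=\Theta(t)$ as $t\to0^+$, then $E(\epsilon)=\Theta(\epsilon^{1+1/(q-1)})$.
\label{lem:transfer}
\end{lemma}

\begin{proof}
For $a,b>0$, the maximum of $a\epsilon t-bt^q$ over $t\geq0$ is a positive multiple of $\epsilon^{1+1/(q-1)}$, and it occurs at a multiple of $\epsilon^{1/(q-1)}$. In (a), comparing $z$ with its nearest point in $\Omega$ bounds the contribution of $z$ from above by such an expression, with $t=\dist(z,\Omega)$. In (b), the contribution of $z_t$ is bounded from below by such an expression.
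\end{proof}

We will use three elementary facts repeatedly.
\begin{enumerate}
\item[(F1)] A vector that satisfies a fixed homogeneous linear system up to $O(\eta)$ is within $O(\eta)$ of a solution.
\item[(F2)] Suppose such a system for a Hermitian matrix has a solution $X^\sharp\geq0$ whose support contains that of every solution. If $X$ satisfies the system up to $O(\eta)$ and $X\geq-O(\eta)$, then $X$ is within $O(\eta)$ of a positive semidefinite solution. To see this, apply (F1) and add $O(\eta)X^\sharp$.
\item[(F3)] If $X\geq0$ is bounded, $\Pi$ is a projector and $\Tr[\Pi X]=O(\eta)$, then $\Pi X=O(\sqrt\eta)$.
\end{enumerate}
When we approximate a probe or tester by an element of a cone, we normalize that element without comment. This changes the error by a constant factor when the error is small, and otherwise there is nothing to prove.

The next lemma is Sturm's error bound \cite{Sturm2000}. We include the proof because we need the exact count of steps.

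\begin{lemma}
Let $\mathcal{L}$ be a real subspace of Hermitian $N\times N$ matrices whose cone $\mathcal{C}$ of positive semidefinite elements is nonzero. Let $\Pi$, of rank $r$, project onto the joint support of $\mathcal{C}$. If $X$ and $\eta$ are bounded, $X\geq-\eta$ and $\dist(X,\mathcal{L})\leq\eta$, then
\begin{equation}
\dist(X,\mathcal{C})=O\big(\eta^{2^{-k}}\big),\qquad\Tr[(1-\Pi)X]=O\big(\eta^{2^{1-(N-r)}}\big),
\label{eq:sturm}
\end{equation}
where $k=\min(N-r,\dim\mathcal{L}-1)$.
\label{lem:sturm}
\end{lemma}

\begin{proof}
We use induction on $N$. If $\mathcal{L}$ contains a positive definite matrix, then $\Pi=1$ and (F2) applies. Otherwise the separation theorem gives a nonzero $Y\geq0$ orthogonal to $\mathcal{L}$. Let $Q$ project onto $\ker Y$, so that $\Pi\leq Q\neq1$. Since $\Tr[YX]=O(\eta)$ and $X+\eta\geq0$, we have $\Tr[(1-Q)X]=O(\eta)$, and (F3) gives $X=QXQ+O(\sqrt\eta)$.

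Let $\mathcal{L}'$ consist of the elements of $\mathcal{L}$ supported on $\ran Q$. It has the same cone $\mathcal{C}$. By (F1), the induction hypothesis applies to $QXQ$ and $\mathcal{L}'$ on $\ran Q$, with $O(\sqrt\eta)$ in place of $\eta$ and with $N-r$ reduced by at least one. This bounds $\Tr[(Q-\Pi)X]$ and proves the second estimate. If $\mathcal{L}'\neq\mathcal{L}$, then $k$ also drops by at least one, which proves the first. If $\mathcal{L}'=\mathcal{L}$, then $X=QXQ+O(\eta)$, so the induction hypothesis applies with $O(\eta)$, and the first estimate follows because $k$ does not increase.
\end{proof}

Lemma~\ref{lem:sturm} loses a square root at each step. The constraints that arise from the fidelity of full-rank channels can be multiplied together, and this gives a much stronger bound.

\begin{lemma}
Fix an operator $Z$ on $\HA\otimes\HB$ and a subspace $\mathcal{K}\subseteq\HA$. Let $\mathcal{C}$ be the cone of all $\rho\geq0$ such that $\hat\rho Z$ is Hermitian and $\rho\mathcal{K}=0$. If a probe $\rho$ satisfies
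\begin{equation}
\norm{RZ-HR}\leq\eta,\qquad\norm{\sqrt\rho\,\vert_{\mathcal{K}}}\leq\eta
\end{equation}
for a Hermitian $H$ in a fixed bounded set, then $\dist(\rho,\mathcal{C})=O(\eta^{1/d})$.
\label{lem:algebra}
\end{lemma}

\begin{proof}
Expand $Z=\sum_aZ_a\otimes\tau_a$ and $H=\sum_aH_a\otimes\tau_a$ in an orthonormal Hermitian basis $\tau_a$ of operators on $\HB$. The $H_a$ are Hermitian and bounded, and $\sqrt\rho Z_a=H_a\sqrt\rho+O(\eta)$. Moreover, $\hat\rho Z$ is Hermitian exactly when $\rho Z_a=Z_a^\dagger\rho$ for all $a$. Let $\mathcal{P}$ be the algebra of complex polynomials in noncommuting self-adjoint variables indexed by $a$. Moving $\sqrt\rho$ past one factor at a time gives, for each fixed $w\in\mathcal{P}$,
\begin{equation}
\sqrt\rho\,w(Z)=w(H)\sqrt\rho+O(\eta).
\label{eq:intertwine}
\end{equation}
If $\eta=0$, then $\rho\in\mathcal{C}$. So if the lemma fails, there is a sequence of triples $(\rho,H,\eta)$ with $\eta>0$ and $\dist(\rho,\mathcal{C})/\eta^{1/d}\to\infty$. Necessarily $\eta\to0$. We suppress the sequence index and pass to subsequences freely.

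We first construct subspaces $\HA=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_\ell\supseteq\mathcal{K}$ that are invariant under every $Z_a$. Given $V_j$, put $s=\norm{\sqrt\rho\,\vert_{V_j}}$. If $s=O(\eta)$ along a subsequence, we pass to it and stop with $\ell=j$. Otherwise $s/\eta\to\infty$, and we may assume that the forms $\langle u,\rho v\rangle/s^2$ on $V_j$ converge to a positive semidefinite form $g_j$ of trace one. For $u,v\in V_j$, Eq.~\eqref{eq:intertwine} and the Hermiticity of $H_a$ give
\[
\langle u,\rho Z_av\rangle-\langle Z_au,\rho v\rangle=O(\eta s),
\]
so $g_j(u,Z_av)=g_j(Z_au,v)$. The null space $V_{j+1}$ of $g_j$ is therefore a proper invariant subspace of $V_j$. It contains $\mathcal{K}$ because $\eta/s\to0$. The process stops with $1\leq\ell\leq d$, and $g_j$ is an inner product on $V_j/V_{j+1}$ for which every $Z_a$ is self-adjoint.

We thus have a $*$-representation of $\mathcal{P}$ on $\bigoplus_{j<\ell}V_j/V_{j+1}$. Its kernel $\mathcal{I}$ is an ideal closed under adjoints, so it is spanned by self-adjoint elements. If $w\in\mathcal{I}$ is self-adjoint, then $w(Z)^\ell$ maps $\HA$ into $V_\ell$. Hence $\sqrt\rho\,w(Z)^\ell=O(\eta)$, and Eq.~\eqref{eq:intertwine} gives $w(H)^\ell\sqrt\rho=O(\eta)$. Since $w(H)$ is Hermitian, Jensen's inequality yields
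\[
\Tr[\rho\,w(H)^2]\leq\Tr[\rho\,w(H)^{2\ell}]^{1/\ell}=O(\eta^{2/\ell}).
\]
Using Eq.~\eqref{eq:intertwine} again, $\sqrt\rho\,w(Z)=O(\eta^{1/\ell})$. The invariant subspace $\mathcal{M}=V_\ell+\sum_{w\in\mathcal{I}}\ran w(Z)$ is spanned by $V_\ell$ and finitely many such ranges, so $\sqrt\rho\,\vert_{\mathcal{M}}=O(\eta^{1/\ell})$.

Finally, $\HA/\mathcal{M}$ is a module over the finite-dimensional $C^*$-algebra $\mathcal{P}/\mathcal{I}$. Averaging any inner product on it over the unitary group of that algebra gives an inner product for which every $Z_a$ is self-adjoint. Its pullback to $\HA$ is a matrix $\rho^\sharp\geq0$, with kernel exactly $\mathcal{M}$, that solves the linear system $XZ_a=Z_a^\dagger X$, $X\mathcal{M}=0$. The probe $\rho$ satisfies this system up to $O(\eta^{1/\ell})$, and positive semidefinite solutions belong to $\mathcal{C}$. By (F2), $\dist(\rho,\mathcal{C})=O(\eta^{1/\ell})=O(\eta^{1/d})$, which is a contradiction.
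\end{proof}

\subsection{Two channels for the lower bounds}

We label the basis of $\HA$ by $\ket{0},\dots,\ket{d-1}$ and put $G=\op{0}{1}+\op{1}{0}$. For a channel $\mathcal{E}$ whose output space contains $\HA$, let $\Delta(\rho)$ be the overlap $\Tr[RJ_{\rm id}R\,RJ_{\mathcal{E}}R]$ between its output and the pure output of the identity embedding. For real Kraus operators $K_a$, we have $\Delta(\rho)=\sum_a\abs{\Tr[\rho K_a]}^2$, where each $K_a$ is compressed to $\HA$.

\begin{lemma}
There is a channel $\mathcal{E}$, with output dimension $\max(d,3)$, such that
\begin{equation}
\Delta(\op{0}{0})=0,\qquad\norm{\rho-\op{0}{0}}=O\big(\Delta(\rho)^{2^{-d}}\big),
\label{eq:chain}
\end{equation}
and such that $\Delta(\op{\psi_t}{\psi_t})=O(t^{2^d})$ for some real unit vectors $\ket{\psi_t}=\ket{0}+t\ket{1}+O(t^2)$.
\label{lem:chain}
\end{lemma}

\begin{proof}
For $1\leq j\leq d-1$ take $K_j=\kappa(\op{j}{j}-\op{0}{j+1})$, where $\bra{d}=0$ and $\kappa>0$ is small. Then $\sum_jK_j^\dagger K_j$ is diagonal, with entries $a_j\leq2\kappa^2$. If $d\geq3$, we add the Kraus operators $\sqrt{w_{jk}}(\op{j}{k}-\op{k}{j})$ for $j<k$, where
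\[
w_{jk}=\frac{1}{d-1}-\frac{a_j+a_k}{d-2}+\frac{\sum_ia_i}{(d-1)(d-2)}>0.
\]
The result is trace preserving because $\sum_{k\neq j}w_{jk}=1-a_j$. If $d=2$, we add $\sqrt{1-a_j}\op{\perp}{j}$ instead, where $\ket{\perp}$ is a third output level. In both cases the added operators have zero expectation in every real vector of $\HA$.

Let $\ket{\psi_t}\propto\ket{0}+\sum_{j=1}^{d-1}t^{2^{j-1}}\ket{j}$. Only $K_{d-1}$ has a nonzero expectation in this vector, and that expectation is $O(t^{2^{d-1}})$. This proves the last claim and, at $t=0$, the first.

For a general probe, $\rho_{d-1,d-1}=O(\sqrt\Delta)$, and for $1\leq j<d-1$,
\[
\rho_{jj}\leq\abs{\rho_{j+1,0}}+O(\sqrt\Delta)\leq\sqrt{\rho_{j+1,j+1}}+O(\sqrt\Delta).
\]
Downward induction gives $1-\rho_{00}=O(\Delta^{2^{1-d}})$, and $\norm{\rho-\op{0}{0}}^2\leq2(1-\rho_{00})$ completes the proof.
\end{proof}

The second channel is a four-outcome measurement built from the shift $S=\sum_{j=0}^{d-2}\op{j+1}{j}$. We define $J_S=E_1\oplus E_2\oplus E_3\oplus E_4$ by
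\begin{equation}
E_1=\frac14-\frac{SS^\dagger-\re S}{16},\quad E_2=\frac{3+SS^\dagger}{8},\quad E_3=\frac14-\frac{SS^\dagger+\re S}{16},\quad E_4=\frac18,
\end{equation}
together with $\zeta=(-1)\oplus0\oplus1\oplus S$ and $\mu=(-G)\oplus G\oplus0\oplus0$. Every block satisfies $E_b\geq1/8$, so $J_S$ has full rank. Direct addition gives
\begin{equation}
\Tr_BJ_S=1,\qquad\Tr_B[\zeta J_S+J_S\zeta^\dagger]=0,\qquad\Tr_B[\zeta J_S\zeta^\dagger]=\tfrac12.
\label{eq:moments}
\end{equation}

\begin{lemma}
The only probe for which $\rho S$ is Hermitian is $\op{0}{0}$. The unit vectors $\ket{\chi_t}\propto\sum_{j=0}^{d-1}t^j\ket{j}$ satisfy $(S^\dagger-t)\ket{\chi_t}=O(t^d)$ and $\bra{\chi_t}G\ket{\chi_t}=\Theta(t)$.
\label{lem:shift}
\end{lemma}

\begin{proof}
If $\rho S=S^\dagger\rho$, then $S$ induces an operator on $\HA/\ker\rho$ that is nilpotent and self-adjoint for the inner product defined by $\rho$. This operator vanishes, so $\rho S=0$ and $\rho=\op{0}{0}$. Conversely, $\bra{0}S=0$. The remaining claims follow from the form of $\chi_t$ and from $(S^\dagger-t)\sum_jt^j\ket{j}=-t^d\ket{d-1}$.
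\end{proof}

\section{Perturbation Theory About Two Channels}
\label{sec:two}

We begin with the diamond distance, for which no condition on the supports is needed.

\begin{theorem}
Let $J_1+\epsilon\nu_1$ and $J_2+\epsilon\nu_2$ be perturbed channels, and put $J=J_1-J_2$ and $\nu=\nu_1-\nu_2$. Let $\Omega$ be the set of testers that attain $\norm{J}_\diamond$, and let $r$ be the largest rank of their probes. With $q=2^{d-r+1}\leq2^d$,
\begin{equation}
\norm{J+\epsilon\nu}_\diamond=\norm{J}_\diamond+\epsilon\max_{M\in\Omega}\Tr[\nu(M_+-M_-)]+O\big(\epsilon^{1+1/(q-1)}\big).
\end{equation}
\label{thm:diamond}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, it suffices to show that a tester with value $\norm{J}_\diamond-\delta$ is within $O(\delta^{1/q})$ of $\Omega$. Semidefinite duality provides a Hermitian $Y$ with $Y\geq\pm J$ and $\Tr_BY=\norm{J}_\diamond$ (this is Theorem~1 of Ref.~\cite{Jencova2016} for two equally likely channels). Therefore
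\[
\delta=\Tr[(Y-J)M_+]+\Tr[(Y+J)M_-].
\]
Let $\Pi_\pm$ project onto $\supp(Y\mp J)$. A tester is optimal exactly when $\Pi_\pm M_\pm=0$, and in general (F3) gives $\Pi_\pm M_\pm=O(\sqrt\delta)$. This implies a constraint on the probe alone:
\begin{equation}
\Pi_+\hat\rho\,\Pi_-=\Pi_+M_+\Pi_-+\Pi_+M_-\Pi_-=O(\sqrt\delta).
\label{eq:probeonly}
\end{equation}
Let $\mathcal{L}$ be the space of Hermitian $d\times d$ matrices for which the left side vanishes. It contains all optimal probes.

Choose a probe $\rho^\sharp\in\mathcal{L}$ of maximal rank, with support projector $\Pi$, and put $R^\sharp=\sqrt{\rho^\sharp}\otimes1$. The subspaces $R^\sharp\ran\Pi_+$ and $R^\sharp\ran\Pi_-$ are orthogonal. If $Q_\pm$ are their projectors, then
\[
M^\sharp_\pm=\tfrac12R^\sharp(1-Q_\pm+Q_\mp)R^\sharp
\]
is a tester with probe $\rho^\sharp$ and with $\ker M_\pm^\sharp=\ran\Pi_\pm+\ker R^\sharp$. It is optimal, so $\rho^\sharp$ has rank $r$. Moreover, $M^\sharp_+\oplus M^\sharp_-$ solves the linear system
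\begin{equation}
\Pi_\pm M_\pm=0,\qquad\big((1-\Pi)\otimes1\big)M_\pm=0,\qquad M_++M_-\in\{X\otimes1\},
\label{eq:system}
\end{equation}
and its support contains that of every Hermitian solution.

Now apply the second estimate of Lemma~\ref{lem:sturm} to the probe of the given tester, with $N=d$ and $\eta=O(\sqrt\delta)$. It gives $\Tr[(1-\Pi)\rho]=O(\delta^{2/q})$. Since $0\leq M_\pm\leq\hat\rho$, (F3) shows that the tester satisfies Eq.~\eqref{eq:system} up to $O(\delta^{1/q})$. An application of (F2) finishes the proof.
\end{proof}

The remainder is thus quadratic whenever some optimal probe has full rank, and each missing dimension at most doubles $q$. The worst case occurs already for the distance between a noisy gate and the identity.

\begin{theorem}
Let $\mathcal{E}$ be the channel of Lemma~\ref{lem:chain}, and let $\mathcal{R}$ replace its input with $\ket{\phi}=(\ket{0}-\ket{1})/\sqrt2$. The channels $\mathcal{N}_\epsilon=(\frac12-\epsilon)\,\mathrm{id}+\frac12\mathcal{E}+\epsilon\mathcal{R}$ satisfy
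\begin{equation}
\norm{\mathcal{N}_\epsilon-\mathrm{id}}_\diamond=1+\epsilon+\Theta\big(\epsilon^{1+1/(2^d-1)}\big),
\end{equation}
where for $d=2$ the identity is the embedding into $\mathbb{C}^3$. The same exponent occurs for a pair of channels with full-rank Choi operators.
\label{thm:diamondsharp}
\end{theorem}

\begin{proof}
At $\epsilon=0$ a tester has value at most one, with equality exactly when it distinguishes $\mathcal{E}$ from $\mathrm{id}$ perfectly. This requires $\Delta(\rho)=0$. By Lemma~\ref{lem:chain}, every optimal tester has the form $M_\pm=\op{0}{0}\otimes m_\pm$ with $m_+\ket{0}=0$, and the choice $m_+=1-\op{0}{0}$ is optimal. The first-order coefficient in Theorem~\ref{thm:diamond} is therefore $\max2\bra{\phi}m_+\ket{\phi}=1$, which gives the upper bound.

For the lower bound, send in $\ket{\psi_t}$ and test whether the output is $\ket{\psi_t}$. This gives
\[
\norm{\mathcal{N}_\epsilon-\mathrm{id}}_\diamond\geq1-\Delta(\op{\psi_t}{\psi_t})+2\epsilon\big(1-\abs{\langle\phi\vert\psi_t\rangle}^2\big)=1+\epsilon+2\epsilon t-O(\epsilon t^2)-O(t^{2^d}).
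\]
Take $t$ to be a small multiple of $\epsilon^{1/(2^d-1)}$. For the last claim, mix both channels equally with the completely depolarizing channel, which halves their difference.
\end{proof}

We turn to the fidelity. For a pair $J_1,J_2$ we write $T=T(\rho)=\sqrt{J_1}\hat\rho\sqrt{J_2}$ and $\abs{T}=\sqrt{T^\dagger T}$.

\begin{theorem}
Let $\nu_1$ and $\nu_2$ be support-preserving perturbations of the channels $J_1$ and $J_2$, with $x_i=J_i^{-1/2}\nu_iJ_i^{-1/2}$. Let $\Omega$ be the set of probes that attain $f(J_1,J_2)$. Then
\begin{equation}
f(J_1+\epsilon\nu_1,J_2+\epsilon\nu_2)=f(J_1,J_2)+\frac\epsilon2\min_{\rho\in\Omega}\Tr\big[x_1\abs{T^\dagger}+x_2\abs{T}\big]+O\big(\epsilon^{1+1/(q-1)}\big)
\end{equation}
with $q=2^{d^2-1}$. If $J_1$ and $J_2$ have full rank, this holds with $q=2d$.
\label{thm:fid}
\end{theorem}

\begin{proof}
Write $T=U\abs{T}$ with $U$ unitary, $a_i=\sqrt{1+\epsilon x_i}$, and $h(\rho)=\frac12\Tr[x_1\abs{T^\dagger}+x_2\abs{T}]$. By Eqs.~\eqref{eq:fidelity} and \eqref{eq:relative}, the perturbed root fidelity at $\rho$ is $\norm{a_1Ta_2}_1$. We have
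\[
\re\Tr[U^\dagger a_1Ta_2]\leq\norm{a_1Ta_2}_1\leq\tfrac12\norm{a_1U\abs{T}^{1/2}}^2+\tfrac12\norm{\abs{T}^{1/2}a_2}^2 .
\]
Expanding both sides gives, uniformly in $\rho$,
\begin{equation}
f(J_1+\epsilon\nu_1,J_2+\epsilon\nu_2;\rho)=\norm{T}_1+\epsilon h(\rho)+O(\epsilon^2).
\label{eq:fixedprobe}
\end{equation}
The function $h$ is Lipschitz by the inequality $\norm{\abs{T}-\abs{T'}}\leq\sqrt2\norm{T-T'}$ \cite{Araki1981}. Put $f_*=f(J_1,J_2)$ and $\delta=\norm{T}_1-f_*$. By Lemma~\ref{lem:transfer}, with signs reversed, it remains to prove $\dist(\rho,\Omega)=O(\delta^{1/q})$.

Since $\norm{T}_1$ is the maximum of $\re\Tr[W^\dagger T]$ over contractions $W$, the minimax theorem gives a single contraction $W$ such that $P(\rho)=\re(W^\dagger T(\rho))$ has trace at least $f_*$ for every probe (compare Ref.~\cite{Yuan2017}). Consider the conditions
\begin{equation}
T=WP,\qquad\Tr P=f_*\Tr\rho,\qquad P\geq0.
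\label{eq:kkt}
\end{equation}
A probe that satisfies them is optimal, because then $\norm{T}_1\leq\Tr P=f_*$. For a general probe, $f_*\leq\Tr P\leq\norm{P}_1\leq f_*+\delta$, so the last two conditions hold up to $O(\delta)$. Expanding the squares also gives
\[
\norm{(U-W)\abs{T}^{1/2}}^2\leq2\delta,\qquad\norm{(W^\dagger U-1)\abs{T}^{1/2}}^2\leq2\delta.
\]
Thus $T=W\abs{T}+O(\sqrt\delta)$ and $P=\abs{T}+O(\sqrt\delta)$, so the first condition holds up to $O(\sqrt\delta)$.

Let $\mathcal{L}$ be the real space of matrices $\rho'\oplus P(\rho')$, where $\rho'$ is Hermitian and satisfies the two equalities in Eq.~\eqref{eq:kkt}. Its positive cone is nonzero, since optimal probes satisfy all three conditions. We apply Lemma~\ref{lem:sturm} to $\rho\oplus P(\rho)$. If $T=WP$ holds for all Hermitian $\rho'$, we can take $\eta=O(\delta)$, and $k\leq d^2-1$. Otherwise we take $\eta=O(\sqrt\delta)$, but now $\dim\mathcal{L}\leq d^2-1$, so $k\leq d^2-2$. Both cases give $q=2^{d^2-1}$.

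Now suppose that $J_1$ and $J_2$ have full rank, and fix $C\geq1$ with $C^{-2}J_2\leq J_1\leq C^2J_2$. The states $\sigma_i=RJ_iR$ have a common support. On it we define the operator of Fuchs and Caves \cite{Fuchs1995},
\[
H=\sigma_2^{-1/2}\big(\sigma_2^{1/2}\sigma_1\sigma_2^{1/2}\big)^{1/2}\sigma_2^{-1/2},
\]
and we extend it by the identity. Then $\Tr[H\sigma_2]=\Tr[H^{-1}\sigma_1]=\norm{T}_1$, and operator monotonicity of the square root gives $C^{-1}\leq H\leq C$. Expanding the squares,
\begin{equation}
\big\lVert H^{-1/2}R\sqrt{J_1}W-H^{1/2}R\sqrt{J_2}\big\rVert^2+\big\lVert H^{-1/2}R\sqrt{J_1}\sqrt{1-WW^\dagger}\big\rVert^2=2\norm{T}_1-2\Tr P\leq2\delta.
\label{eq:squares}
\end{equation}
In particular, $RZ=HR+O(\sqrt\delta)$ for the fixed operator $Z=\sqrt{J_1}WJ_2^{-1/2}$.

Let $\mathcal{K}$ be the subspace of all $v\in\HA$ such that $\sqrt\rho\,v=O(\sqrt\delta)$ uniformly over probes. Then $\mathcal{K}\otimes\HB$ consists of the vectors $v$ with $Rv=O(\sqrt\delta)$. Lemma~\ref{lem:algebra} gives $\dist(\rho,\mathcal{C})=O(\delta^{1/(2d)})$ for the cone $\mathcal{C}$ defined by $Z$ and $\mathcal{K}$. We finish by checking Eq.~\eqref{eq:kkt} for an arbitrary probe $\rho'\in\mathcal{C}$.

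First, $\Tr P(\rho)-f_*=\Tr[\rho Y]$ for a fixed $Y\geq0$, and this quantity is at most $\delta$. Hence $\ran Y\subseteq\mathcal{K}$ and $\Tr P(\rho')=f_*$.

Second, suppose $(Z-z)^nv=0$ with $z<0$. For every probe, $(H-z)^nRv=O(\sqrt\delta)$, and $H-z\geq\abs{z}$ then gives $v\in\mathcal{K}\otimes\HB$. So $\hat\rho'$ annihilates all generalized eigenvectors of $Z$ with negative eigenvalues. The operator that $Z$ induces on the quotient by $\ker\hat\rho'$ is self-adjoint for the inner product defined by $\hat\rho'$, and we have shown that it has no negative eigenvalue. Therefore $Z^\dagger\hat\rho'=\hat\rho'Z\geq0$, and
\[
W^\dagger T(\rho')=\sqrt{J_2}\,Z^\dagger\hat\rho'\sqrt{J_2}\geq0.
\]
In particular, this operator equals $P(\rho')$.

Third, Eq.~\eqref{eq:squares} places the range of $\sqrt{J_1}(1-WW^\dagger)$ in $\mathcal{K}\otimes\HB$. Hence $T(\rho')=WW^\dagger T(\rho')=WP(\rho')$.
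\end{proof}

The exponent in the general case involves $d^2-1$, the number of real parameters of a probe, because the condition $P\geq0$ can impose an arbitrary linear matrix inequality on those parameters. Our first example uses this freedom. The idea of realizing a prescribed linear structure by a pair of channels also appears in Ref.~\cite{Duan2016}.

\begin{theorem}
For every $d\geq2$, there are channels and support-preserving perturbations for which
\begin{equation}
f(J_1+\epsilon\nu_1,J_2+\epsilon\nu_2)=f(J_1,J_2)-\Theta\big(\epsilon^{1+1/(q-1)}\big),\qquad f(J_1,J_2)>0,
\end{equation}
with $q=2^{d^2-1}$. The same holds with $q=2d$ for a pair of four-outcome measurements with full-rank Choi operators.
\label{thm:fidsharp}
\end{theorem}

\begin{proof}
In both cases we apply Lemma~\ref{lem:transfer}(b) to Eq.~\eqref{eq:fixedprobe}. The error $O(\epsilon^2)$ is negligible because $q>2$.

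Let $n=d^2-1$, and let $G_1,\dots,G_n$ be a basis of the traceless Hermitian matrices, each of operator norm at most one. Put $u_j=\Tr[\rho G_j]$ and $u_0=0$, and define the linear map
\[
T_0(\rho)=\bigoplus_{j=1}^n\begin{pmatrix}u_{j-1}&u_j\\u_j&\Tr\rho\end{pmatrix}\oplus\Big(n\Tr\rho-\sum_{j=1}^nu_{j-1}\Big).
\]
Every linear map between matrix spaces is a finite sum of maps $\rho\mapsto A^\dagger\rho A'$. Stacking the terms gives $T_0(\rho)=A_1^\dagger\hat\rho A_2$ for a suitable output space. For small $\kappa>0$ we obtain the channels
\begin{align*}
J_1&=\kappa A_1A_1^\dagger\oplus\tfrac14\oplus\big(\tfrac34-\kappa\Tr_B[A_1A_1^\dagger]\big)\oplus0,\\
J_2&=\kappa A_2A_2^\dagger\oplus\tfrac14\oplus0\oplus\big(\tfrac34-\kappa\Tr_B[A_2A_2^\dagger]\big),
\end{align*}
for which $f(J_1,J_2;\rho)=\frac14+\kappa\norm{T_0(\rho)}_1$. Since $\Tr T_0(\rho)=2n$, we have $\norm{T_0(\rho)}_1\geq2n$, with equality exactly when $T_0(\rho)\geq0$. This forces $u_1,\dots,u_n$ to vanish in turn, so the maximally mixed probe is the only optimal one.

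For small $t$ there is a probe with $u_j=t^{2^{n-j}}$ for $1\leq j\leq n$. All blocks of $T_0$ except the first are then positive semidefinite, and the negative eigenvalue of the first is at least $-u_1^2$. Hence $\delta=O(t^{2^n})$. The perturbations $\nu_1=0\oplus(-G_n)\oplus G_n\oplus0$ and $\nu_2=0$ preserve the supports and give $h(\rho)=-u_n/2$. This is $0$ at the optimum and $-t/2$ on our curve, which proves the first claim.

For the second claim, let $c=\sqrt{8/9}$, $J_1=c^2(1+\zeta/2)J_S(1+\zeta/2)^\dagger$ and $J_2=J_S$. Both have full rank, and both are channels by Eq.~\eqref{eq:moments}. Evaluating Eq.~\eqref{eq:fidelity} block by block and using Eq.~\eqref{eq:moments} again,
\[
f(J_1,J_2;\rho)=c+\frac c8\Big(\norm{(1+S^\dagger/2)\rho}_1-\re\Tr[(1+S^\dagger/2)\rho]\Big).
\]
The bracket is nonnegative and vanishes exactly when $(1+S^\dagger/2)\rho\geq0$. By Lemma~\ref{lem:shift}, the only optimal probe is $\op{0}{0}$. The vector $(1+S^\dagger/2)\ket{\chi_t}$ has a real component $1+O(t)$ along $\ket{\chi_t}$ and an orthogonal component $O(t^d)$, so the probe $\op{\chi_t}{\chi_t}$ has $\delta=O(t^{2d})$. Take $\nu_1=0$ and $\nu_2=-\mu$. The first two blocks of $\abs{T}$ are $\frac c2\sqrt{E_1}\rho\sqrt{E_1}$ and $c\sqrt{E_2}\rho\sqrt{E_2}$, so $h(\rho)=-\frac c4\Tr[\rho G]$. This is $0$ at the optimum and $-\Theta(t)$ on the curve.
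\end{proof}

\section{Perturbation Theory About One Channel}
\label{sec:one}

We now let $\nu_1$ and $\nu_2$ be support-preserving perturbations of the same channel $J$. Put $x_i=J^{-1/2}\nu_iJ^{-1/2}$, $x=x_1-x_2$ and $\bar x=(x_1+x_2)/2$. Each probe determines a state $\omega=\sqrt J\hat\rho\sqrt J$, with eigenvalues $\omega_k$. In an eigenbasis of $\omega$ we define
\begin{equation}
y_{kl}=\frac{\omega_l}{\omega_k+\omega_l}x_{kl},\qquad L_{kl}=\frac{\sqrt{\omega_k\omega_l}}{\omega_k+\omega_l}x_{kl},\qquad\Gamma(\rho)=y^\dagger\omega y,
\label{eq:Gamma}
\end{equation}
with $y_{kl}=x_{kl}/2$ and $L_{kl}=0$ when $\omega_k=\omega_l=0$. Both $y$ and $L$ have norm at most $\norm{x}$, the operator $L$ is Hermitian, and
\begin{equation}
y+y^\dagger=x,\qquad\sqrt\omega\,y=L\sqrt\omega,\qquad\omega y=y^\dagger\omega,\qquad\Gamma=\sqrt\omega L^2\sqrt\omega .
\label{eq:relations}
\end{equation}
The quadratic term in the following lemma is the fidelity formula of Refs.~\cite{Hubner1992,Grace2021}. We need one more order, with estimates that remain uniform when the probe loses rank.

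\begin{lemma}
The map $\rho\mapsto\Gamma(\rho)$ is Lipschitz, and uniformly in $\rho$,
\begin{equation}
1-f(J+\epsilon\nu_1,J+\epsilon\nu_2;\rho)=\frac{\epsilon^2}{2}\Tr\Gamma-\frac{\epsilon^3}{2}\Tr[\bar x\Gamma]+O(\epsilon^4).
\label{eq:third}
\end{equation}
\label{lem:third}
\end{lemma}

\begin{proof}
For $\omega>0$, the matrix $y$ is the unique solution of $\omega y+y\omega=x\omega$. Differentiating gives $\omega\dot y+\dot y\omega=x\dot\omega-\dot\omega y-y\dot\omega=O(\norm{\dot\omega})$. The entries of $\omega\dot y$ are those of this matrix multiplied by $\omega_k/(\omega_k+\omega_l)\leq1$. Hence $\dot\Gamma=(\omega\dot y)^\dagger y+y^\dagger\dot\omega y+y^\dagger\omega\dot y=O(\norm{\dot\omega})$. The Lipschitz bound extends to singular $\omega$ on replacing $\omega$ by $\omega+s$ and letting $s\to0^+$ in Eq.~\eqref{eq:Gamma}.

By Eqs.~\eqref{eq:fidelity} and \eqref{eq:relative}, the quantity $f$ in Eq.~\eqref{eq:third} is the root fidelity of the states $\sigma_i=\sqrt\omega(1+\epsilon x_i)\sqrt\omega$. We use the bound $f\leq\frac12\Tr[\sigma_1X^{-1}+\sigma_2X]$, valid for every $X>0$ \cite{Alberti1983}, with $X=e^{\epsilon L}$. Since $\Tr[\sqrt\omega\,x\sqrt\omega L]=2\Tr\Gamma$ by Eq.~\eqref{eq:relations},
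\begin{align*}
f&\leq\Tr\big[\sqrt\omega(1+\epsilon\bar x)\sqrt\omega\cosh(\epsilon L)\big]-\frac\epsilon2\Tr\big[\sqrt\omega\,x\sqrt\omega\sinh(\epsilon L)\big]\\
&=1-\frac{\epsilon^2}2\Tr\Gamma+\frac{\epsilon^3}2\Tr[\bar x\Gamma]+O(\epsilon^4).
\end{align*}
For the opposite inequality, let $k=y-x/2$, which is anti-Hermitian, and put $b_1=\sqrt{1+\epsilon x_1}\,e^{\epsilon k/2}$ and $b_2=\sqrt{1+\epsilon x_2}\,e^{-\epsilon k/2}$. Then $b_1-b_2=\epsilon y+\epsilon^2w+O(\epsilon^3)$, where
\[
w=\tfrac12\bar xk-\tfrac18(x\bar x+\bar xx),\qquad w+w^\dagger=-\tfrac12(y\bar x+\bar xy^\dagger).
\]
The matrices $\sqrt\omega\,b_i$ purify $\sigma_i$, so Uhlmann's theorem gives
\[
2-2f\leq\norm{\sqrt\omega(b_1-b_2)}^2=\epsilon^2\Tr\Gamma+\epsilon^3\Tr[\omega y(w+w^\dagger)]+O(\epsilon^4).
\]
By Eq.~\eqref{eq:relations}, the cubic coefficient is $-\Tr[\bar x\Gamma]$.
\end{proof}

\begin{theorem}
Let $\nu_1$ and $\nu_2$ be support-preserving perturbations of a channel $J$. Let $\gamma=\max_\rho\Tr\Gamma(\rho)$, and let $\Omega$ be the set of probes that attain it. Then
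\begin{equation}
1-f(J+\epsilon\nu_1,J+\epsilon\nu_2)=\frac{\epsilon^2}{2}\gamma-\frac{\epsilon^3}{2}\min_{\rho\in\Omega}\Tr[\bar x\Gamma(\rho)]+O\big(\epsilon^{3+1/(q-1)}\big)
\end{equation}
with $q=2^d$. If $J$ has full rank, this holds with $q=2d$.
\label{thm:one}
\end{theorem}

\begin{proof}
Put $\delta=\gamma-\Tr\Gamma(\rho)$. By Lemmas~\ref{lem:transfer} and \ref{lem:third}, it suffices to show that $\dist(\rho,\Omega)=O(\delta^{1/q})$.

Let $y'$ be any matrix with $y'+y'^\dagger=x$. Then $k=y'-y$ is anti-Hermitian, so $\sqrt\omega\,k$ is orthogonal, in the real Hilbert--Schmidt inner product, to $L'\sqrt\omega$ for every Hermitian $L'$. It follows that
\begin{equation}
\norm{\sqrt\omega\,y'}^2-\Tr\Gamma=\norm{\sqrt\omega\,y'-L\sqrt\omega}^2=\min_{L'=L'^\dagger}\norm{\sqrt\omega\,y'-L'\sqrt\omega}^2 .
\label{eq:pythagoras}
\end{equation}
This quantity vanishes exactly when $\omega y'$ is Hermitian. Indeed, if it vanishes then $\omega y'=\sqrt\omega L\sqrt\omega$. Conversely, if $\omega y'$ is Hermitian then so is $\omega k$, and the nonnegative number $\Tr[k^\dagger\omega k]$ is purely imaginary.

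As in Ref.~\cite{Fujiwara2008}, we apply the minimax theorem to $\norm{\sqrt\omega\,y'}^2$. It is linear in $\rho$ and convex in $y'$, and we may restrict to $\norm{y'}\leq\norm{x}$. We obtain a fixed $y_*$ and a fixed $Y\geq0$ such that $\norm{\sqrt\omega\,y_*}^2=\gamma-\Tr[\rho Y]$ for all probes. Thus
\begin{equation}
\delta=\Tr[\rho Y]+\norm{\sqrt\omega\,y_*-L\sqrt\omega}^2 .
\label{eq:gap}
\end{equation}
The optimal probes are exactly those that satisfy the linear equations $\Tr[\rho Y]=0$ and $\omega y_*=y_*^\dagger\omega$. Every probe satisfies these equations up to $O(\sqrt\delta)$. Lemma~\ref{lem:sturm}, with $N=d$ and $r\geq1$, gives $q=2^d$.

If $J$ has full rank, write $R\sqrt J=U\sqrt\omega$ with $U$ unitary. Equation~\eqref{eq:gap} gives $RZ=HR+O(\sqrt\delta)$ for $Z=\sqrt J\,y_*J^{-1/2}$ and $H=ULU^\dagger$. It also shows that $\sqrt\rho$ is $O(\sqrt\delta)$ on $\mathcal{K}=\ran Y$. Since $\sqrt J\hat\rho Z\sqrt J=\omega y_*$, the probes in the cone of Lemma~\ref{lem:algebra} are exactly the optimal ones. That lemma gives $q=2d$.
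\end{proof}

The second-order fidelity formula of Ref.~\cite{Grace2021}, maximized over probes, therefore holds for channels with the same cubic error. It can be continued by one further order. The next two theorems show that the remainder after that order cannot be improved.

\begin{theorem}
For the full-rank channel $J_S$ and the perturbations $\nu_{1,2}=\mu\pm\frac12(\zeta J_S+J_S\zeta^\dagger)$,
\begin{equation}
1-f(J_S+\epsilon\nu_1,J_S+\epsilon\nu_2)=\frac{\epsilon^2}4+\Theta\big(\epsilon^{3+1/(2d-1)}\big).
\end{equation}
\label{thm:onesharp}
\end{theorem}

\begin{proof}
The perturbations are valid by Eq.~\eqref{eq:moments}. Take $y'=J_S^{-1/2}\zeta J_S^{1/2}$ in Eq.~\eqref{eq:pythagoras}. By Eq.~\eqref{eq:moments}, $\norm{\sqrt\omega\,y'}^2=1/2$ for every probe, so
\[
\tfrac12-\Tr\Gamma(\rho)=\min_{H=H^\dagger}\norm{(R\zeta-HR)\sqrt{J_S}}^2 .
\]
This vanishes exactly when $\hat\rho\zeta$ is Hermitian, which by Lemma~\ref{lem:shift} means $\rho=\op{0}{0}$. At the probe $\op{\chi_t}{\chi_t}$, the choice $H=(-1)\oplus0\oplus1\oplus t$ gives $\delta=O(t^{2d})$.

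The first two blocks of $x$ are $-2$ and $0$, so those of $\Gamma$ are $\sqrt{E_1}\rho\sqrt{E_1}$ and $0$. Hence $-\Tr[\bar x\Gamma]=\Tr[\rho G]$, which is $0$ at the optimum and $\Theta(t)$ on the curve. Lemmas~\ref{lem:transfer}(b) and \ref{lem:third} give the result.
\end{proof}

Our last example attains $q=2^d$. It does so at once for all three distances studied in Ref.~\cite{Grace2021}.

\begin{theorem}
Let $\mathcal{E}$ be the channel of Lemma~\ref{lem:chain}. The channels
\begin{equation}
J^\pm=\frac12\Big[\big(\tfrac12\pm\epsilon\big)J_{\rm id}+\big(\tfrac12\mp\epsilon\big)J_{\mathcal{E}}\Big]\oplus\frac{1-\epsilon G\pm2\epsilon}8\oplus\frac{1-\epsilon G\mp2\epsilon}8\oplus\frac{1+\epsilon G}4
\end{equation}
are support-preserving perturbations of a common channel. Each of $\frac14D(J^+\Vert J^-)$, $\xi(J^+,J^-)$ and $1-f(J^+,J^-)$ equals
\begin{equation}
\frac32\epsilon^2+\Theta\big(\epsilon^{3+1/(2^d-1)}\big).
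\end{equation}
\label{thm:three}
\end{theorem}

\begin{proof}
The first claim holds by inspection. It suffices to prove the second with $1-e^{-\xi}$ in place of $\xi$, since the two then differ by $O(\epsilon^4)$. For states, the quantities $D/4$, $1-e^{-\xi}$ and $1-f$ do not increase under channels (see Ref.~\cite{Audenaert2007} for $\xi$). Write $B=\frac12\norm{\sqrt{\sigma_+}-\sqrt{\sigma_-}}^2$ for a pair $\sigma_\pm$, so that
\[
1-f\leq B\leq1-e^{-\xi}.
\]
The first inequality is an equality for commuting states. The second is an equality when a unitary exchanges the two states, because $\Tr[\sigma_+^s\sigma_-^{1-s}]$ is then convex and symmetric about $s=1/2$. For the upper bound we obtain the outputs from a pair of the second kind, and for the lower bound we measure them. We therefore need only compute $D/4$ and $B$, both of which are additive over direct sums.

Fix a probe and write $\Delta=\Delta(\rho)$. By Uhlmann's theorem, the outputs of $\mathrm{id}$ and $\mathcal{E}$ have purifications with squared overlap $\Delta$. Apart from their weight $1/2$, the first blocks of $RJ^\pm R$ are thus the images, under one channel, of the qubit states with Bloch vectors $(\pm b,0,\sqrt\Delta)$, where $b=2\epsilon\sqrt{1-\Delta}$. These coincide if $\Delta=1$. Otherwise their common length $\beta$ satisfies $1-\beta^2=(1-\Delta)(1-4\epsilon^2)$, and
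\[
\frac D4=\frac{b^2}2\frac{\operatorname{artanh}\beta}{\beta},\qquad B=\frac{b^2}{1+\sqrt{1-\beta^2}}.
\]
Both are at most $b^2/(2\sqrt{1-\beta^2})\leq2\epsilon^2(1-\Delta/2)+O(\epsilon^4)$.

For the remaining blocks, let $G=\sum_gg\,\Pi_g$ be the spectral decomposition. A block $e(G)$ produces the output $\sum_ge(g)\sqrt\rho\,\Pi_g\sqrt\rho$, which can be prepared from a classical label $g$ with weight $e(g)\Tr[\rho\Pi_g]$. Put $u=1-\epsilon g$. The two weights $(u\pm2\epsilon)/8$, which are exchanged between the hypotheses, contribute $\epsilon^2/(2u)+O(\epsilon^4)$ to each of $D/4$ and $B$. The last block contributes nothing. A unitary exchanges the two states formed by the qubit and classical parts. Hence each of the three measures of $RJ^\pm R$ is at most
\[
\epsilon^2\Big(\frac32+\frac\epsilon2\Tr[\rho G]-\frac\Delta2\Big)+O(\epsilon^4).
\]
Lemma~\ref{lem:chain} gives $\Tr[\rho G]=O(\Delta^{2^{-d}})$, and maximizing over $\Delta$ proves the upper bound.

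For the lower bound, send in $\ket{\psi_t}$, measure the block label, and within the first block test whether the output is $\ket{\psi_t}$. With $u=1-\epsilon\bra{\psi_t}G\ket{\psi_t}$, the two outcome distributions are $p\pm\epsilon a$, where
\[
p=\Big(\frac{1-\Delta}4,\frac{1+\Delta}4,\frac u8,\frac u8,\frac{2-u}4\Big),\qquad a=\Big(-\frac{1-\Delta}2,\frac{1-\Delta}2,\frac14,-\frac14,0\Big).
\]
For small $t$ and $\epsilon$ the entries of $p$ are bounded away from zero, and scalar Taylor expansion gives
\[
B=\frac{\epsilon^2}2\sum_i\frac{a_i^2}{p_i}+O(\epsilon^4),\qquad\frac D4=B+\frac{\epsilon^3}6\sum_i\frac{a_i^3}{p_i^2}+O(\epsilon^4).
\]
Here $\frac12\sum_ia_i^2/p_i=\frac{1-\Delta}{1+\Delta}+\frac1{2u}$ and $\sum_ia_i^3/p_i^2=O(\Delta)$. Since $\Delta=O(t^{2^d})$ and $\bra{\psi_t}G\ket{\psi_t}=2t+O(t^2)$, each measure is at least
\[
\epsilon^2\Big(\frac32+\epsilon t-O(\epsilon t^2)-O(t^{2^d})\Big)-O(\epsilon^4).
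\]
Taking $t$ to be a small multiple of $\epsilon^{1/(2^d-1)}$ completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The extension proposed in Ref.~\cite{Grace2021} keeps its main practical feature. The coefficients in Theorems~\ref{thm:diamond}, \ref{thm:fid} and \ref{thm:one} are found without solving any problem at $\epsilon>0$. Its accuracy, however, is limited by the exponents in Table~\ref{tab:main}. No other choice of Taylor coefficients can do better, because in our examples the exact value differs from a polynomial by a term of noninteger order. These are worst-case statements about specially constructed channels. Theorem~\ref{thm:diamond} shows, for instance, that one full-rank optimal probe restores a quadratic remainder.

Several questions remain open. We have not treated support-extending perturbations of the channel fidelity, or measures that involve many uses of a channel. The example with $q=2^{d^2-1}$ uses an output dimension that grows with $d$, and we do not know the best exponents when the output dimension is fixed, apart from the full-rank fidelity results, for which four outcomes suffice. For the relative entropy and the Chernoff exponent, Theorem~\ref{thm:three} rules out a general fourth-order expansion, but we have not determined the worst-case exponents.

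\end{document}
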